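# Regularization-Free Variance Bounds for Generative Imputation with the Masking Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training an imputation model on a subsample is safe only if one knows how far its parameters would move with more data. For the masking Sinkhorn divergence with regularization $\lambda$ and $d$ features, Wu et al. state that the change from $n_0$ to $n$ samples has covariance $\zeta(1/n_0-1/n)H^{-1}$, where $H$ is the Hessian and $\zeta\asymp e^{6/\lambda}(1+\lambda^{-\lfloor d/2\rfloor})^2$. We derive the exact limit law and show that, under shape conditions on the data, $\lambda$ disappears from the factor. If the generator matches the data distribution, then $\zeta\le4d$ for all log-concave data, all masks that are independent of the data, and all $\lambda$. The order $d$ is optimal. For misspecified generators and densities bounded above and below, we obtain a $\lambda$-free factor in front of $H^{-2}$. For matching generators and arbitrary data, the best factor is exactly $2\lambda\sinh(d/\lambda)$.

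## I. Introduction

Generative imputation models are expensive to train on large incomplete datasets. Following BlinkML [2], the SCIS system of Wu, Wang, Miao, Wang and Yin [1] trains on $n_0$ records and then predicts how many records are needed. The prediction rests on Theorem 1 of [1]. It asserts that the difference $\hat\theta_n-\hat\theta_{n_0}$ of the trained parameters is asymptotically normal with covariance
$$\zeta\Big(\frac1{n_0}-\frac1n\Big)H^{-1},\qquad \zeta\asymp e^{6/\lambda}\big(1+\lambda^{-\lfloor d/2\rfloor}\big)^2 .\tag{1}$$
A flat prior is then used to read this as a conditional law of $\hat\theta_n$. For small $\lambda$, the factor rules out any useful subsampling.

The factor in (1) is imported from a bound on the *value* of the transport problem [3], and the form $H^{-1}$ from the information equality of likelihood theory. Neither step is justified for this loss, and two obstacles stand in the way of a replacement. First, masking puts the data on different faces of the cube, so the linearized Sinkhorn equations can have an exponentially small spectral gap even for very regular features. Second, a trained generator need not match the data, and its output law need not have any regularity.

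We handle both obstacles with a weighted Poincaré inequality adapted to the transport map. Our contributions are the following.

- We prove the limit law of $\hat\theta_n-\hat\theta_{n_0}$ with its correct covariance, whenever $n_0$ and $n-n_0$ tend to infinity.
- For matching generators and log-concave data, we replace the factor in (1) by $4d$. We also give a finer bound for mixtures that is sharp jointly in $\lambda$, $d$ and the Poincaré constant.
- For misspecified generators, we prove a $\lambda$-free bound that needs no regularity of the generated distribution.
- We find the exact worst-case factor for matching generators. It improves (1) for $d\le6$. For $d\ge7$, it shows that (1) cannot hold with constants depending only on $d$.

Section II reviews earlier work and fixes the setting, and Section III summarizes the results. Section IV analyzes the loss. Section V proves the main theorem, Section VI proves its tightness, and Section VII concludes.

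## II. Background

### A. Existing Statistical Results

Earlier work falls into three groups. The first concerns the transport value. Mena and Niles-Weed [4] removed the exponential factor of [3], leaving a power of $1/\lambda$, and the variance of the value is bounded independently of $\lambda$ [5]. A trained parameter, however, is governed by the gradient of the loss, and hence by the transport plan.

The second group concerns plans and potentials. Their central limit theorems at fixed $\lambda$ are proved in [6], [7]. The finite-sample bounds of [8] are exponential in $1/\lambda$, while those of [9], [10] are polynomial under geometric conditions.

The third group is closest to this paper. Lavenant et al. [11] computed the Hessian of the Sinkhorn divergence at two equal measures. Delalande [12] and Chizat, Delalande and Vaškevičius [13] derived curvature bounds for the dual problem from the Prékopa–Leindler inequality, for a marginal that is log-concave or comparable to a log-concave one. For unmasked data and a matching generator, a $\lambda$-free factor could be assembled from these works. Masked laws are not of this type, and the formula of [11] does not cover misspecified generators. We know of no earlier $\lambda$-free covariance bound in either case.

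### B. Problem Definition

A record $Z$ consists of features $X\in[0,1]^d$, a mask $M\in\{0,1\}^d$, and any noise fed to the generator. Records are i.i.d. with law $P$, and $P_n$ is the empirical law of the first $n$. The generator outputs a reconstruction $\bar X_\theta$. We put
$$Y=M\odot X\sim\mu,\qquad G_\theta=M\odot\bar X_\theta\sim\nu_\theta .$$
The data are missing completely at random (MCAR) if $M$ is independent of $X$.

Let $\mathrm{OT}(\nu,\mu)$ be the minimum of $\int|x-y|^2d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\nu\otimes\mu)$ over couplings $\pi$, and let
$$T_\mu g(x)=-\lambda\log\int e^{(g(y)-|x-y|^2)/\lambda}\mu(dy).$$
We use these standard facts for compactly supported measures [14]. The system $f=T_\mu g$, $g=T_\nu f$ has a solution, unique up to $(f+c,g-c)$, and one can take $f=g$ if $\nu=\mu$. The value is $\nu(f)+\mu(g)$, and the optimal plan has density $e^{(f(x)+g(y)-|x-y|^2)/\lambda}$ with respect to $\nu\otimes\mu$.

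Any coupling of this exponential form is optimal. Thus substituting $G_\theta(z)$ and $Y(z')$ for $x$ and $y$ gives the optimal coupling of two *records*, with the same value.

**Definition 1 (Masking Sinkhorn loss).** If $G_\theta$ and $Y$ have laws $\nu'$ and $\mu'$ under a record law $Q$, then
$$\mathcal L(\theta;Q)=\mathrm{OT}(\nu',\mu')-\tfrac12\mathrm{OT}(\nu',\nu')-\tfrac12\mathrm{OT}(\mu',\mu').$$
The estimator $\hat\theta_n$ is a measurable minimizer of $\mathcal L_n=\mathcal L(\cdot\,;P_n)$ over a compact convex set $\Theta\subset\mathbb R^p$.

The loss of [1] equals $\mathcal L_n/n$, so it has the same minimizers. The following assumption is in force throughout.

**Assumption 1.** The map $\theta\mapsto G_\theta(z)$ is $C^3$, and it and its first three derivatives are bounded uniformly in $(\theta,z)$. The loss $\mathcal L(\cdot\,;P)$ has a unique minimizer $\theta_*$, interior to $\Theta$, with Hessian $H\succ0$. The output $G=G_{\theta_*}$ lies in $[0,1]^d$.

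**Definition 2 (Matched generator).** The generator is *matched* if $\nu_{\theta_*}=\mu$. It is *matched given* a label $W=W(Z)$ if $G$ and $Y$ have the same conditional law $\sigma_W$ given $W$.

The label may contain the mask, categorical features, or a latent code. Table I lists the remaining symbols.

**Table I. Symbols**

| Symbol | Description |
|---|---|
| $L_1,L_2$ | uniform bounds on the norms of the first and second derivatives of $G_\theta(z)$ at $\theta_*$ along unit directions |
| $D$ | diameter of the support of $\mu$, so $D^2\le d$ |
| $\tau^2$ | a Poincaré constant of $\sigma$: $\mathrm{Var}_\sigma u\le\tau^2\int\lvert\nabla u\rvert^2d\sigma$ for all smooth $u$ |
| $V$ | limiting covariance of $(\hat\theta_n-\hat\theta_{n_0})/\sqrt{1/n_0-1/n}$ |

## III. Overview of Results

Table II summarizes the bounds, each of which holds for every $\lambda>0$.

**Table II. Replacements for (1)**

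| Generator | Data | Upper bound on $V$ | Tightness |
|---|---|---|---|
| matched | log-concave, any MCAR masks | $4d\,H^{-1}$ | up to an absolute constant |
| matched given $W$ | log-concave given $W$ | $8\big(\tau^2+\min\{\tau\sqrt d,\frac{\tau^2d}{2\lambda}\}\big)H^{-1}$ | up to an absolute constant |
| arbitrary | $\kappa$-spread (Definition 4) | $C_{d,\kappa}(L_1^2+L_2)H^{-2}$ | in $\lambda$ and in the power of $H$ |
| matched | arbitrary | $2\lambda\sinh(d/\lambda)H^{-1}$ | exact |

The proof has three stages. We first reduce the fluctuation of the gradient to that of one function $b$, the derivative of a potential. We then bound the variance of $b$ by a weighted energy. Finally, we bound this energy independently of $\lambda$, by the Hessian for matched generators and through second-order optimality for arbitrary ones.

## IV. Differential Analysis of the Loss

### A. Derivatives of the Masking Sinkhorn Loss

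Let $\Omega$ be an open ball containing the cube and the closure of all outputs. Let $\mathcal H$ be the $L^2$ Sobolev space on $\Omega$ of integer order $s>d/2+4$. It is a Hilbert space with continuous multiplication, and it embeds in $C^4(\bar\Omega)$. We regard measures as elements of $\mathcal H^*$. The next lemma adapts the implicit function argument of [15].

**Lemma 1.** Near any pair of probability measures on $\Omega$, the value $\mathrm{OT}$ and the potentials, normalized by $g(0)=0$, extend to smooth maps from $\mathcal H^*\times\mathcal H^*$ to $\mathbb R$ and $\mathcal H\times\mathcal H$.

*Proof.* Near the given solution, $(\mu,g)\mapsto T_\mu g$ is smooth into $C^{s+1}(\bar\Omega)$. Indeed, it is composed of an exponential, a bounded bilinear map, and the logarithm of a positive function.

Consider the equations $f-T_\mu g=0$ and $g-T_\nu f=0$ in $(\mathcal H/\mathbb R)^2$. Their derivative in $(f,g)$ is $(\dot f,\dot g)\mapsto(\dot f+K_1\dot g,\dot g+K_2\dot f)$, where $K_1,K_2$ are compact Markov operators with kernels bounded below. Both strictly contract oscillations, so the derivative is injective. By the Fredholm alternative it is invertible, and the implicit function theorem applies.

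Choose representatives with $g(0)=0$ and $f=T_\mu g$. Then $T_\nu f=g+c$. For probability measures, computing the mass of the plan in two ways gives $c=0$. Hence $\nu(f)+\mu(g)$ extends $\mathrm{OT}$. $\square$

The Hilbert-valued function $\xi_\theta=(\delta_Y,\delta_{G_\theta},\nabla_\theta\delta_{G_\theta})$ of the record is bounded and has two bounded derivatives in $\theta$. By Lemma 1,
$$\nabla_\theta\mathcal L(\theta;Q)=\Phi(Q\xi_\theta)\tag{2}$$
for a map $\Phi$ that is smooth near $P\xi_{\theta_*}$. Define the influence function and its covariance by
$$\psi=\Phi'(P\xi_{\theta_*})[\xi_{\theta_*}-P\xi_{\theta_*}],\qquad\Sigma=\mathbb E\,\psi\psi^\top .$$

Fix a unit vector $e$. We index by $t$ the quantities at $\theta_*+te$ and use dots for derivatives at $t=0$. Put $v=\dot G$. Let $(f_t,g_t)$ be the potentials of $(\nu_t,\mu)$, and $f_t^\circ$ the symmetric potential of $(\nu_t,\nu_t)$. Let $\pi$ and $\pi^\circ$ be the corresponding couplings of records $(Z,Z')$ at $t=0$, where a prime refers to the second record. The costs are $c_t=|G_t-Y'|^2$ and $c_t^\circ=|G_t-G_t'|^2$. Set
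$$a=\partial_t[f_t(G_t)]_{t=0},\qquad b=\dot g,\qquad a^\circ=\partial_t[f_t^\circ(G_t)]_{t=0},$$
$$r=\dot c-a(Z)-b(Y'),\qquad r^\circ=\dot c^\circ-a^\circ(Z)-a^\circ(Z').$$

The description of influence functions through additive projections is known [6], [16]. We need it for paired samples.

**Proposition 1.** Under $\pi$ and $\pi^\circ$ respectively, $r$ and $r^\circ$ have zero conditional mean given either record. Moreover,
$$\langle e,\psi\rangle=a+b(Y)-a^\circ+\mathrm{const},\tag{3}$$
$$e^\top He=\mathbb E_\pi\ddot c-\tfrac12\mathbb E_{\pi^\circ}\ddot c^\circ-\tfrac1\lambda\mathbb E_\pi r^2+\tfrac1{2\lambda}\mathbb E_{\pi^\circ}(r^\circ)^2.\tag{4}$$

*Proof.* We treat the cost $c_t$, since the argument for $c_t^\circ$ is identical. The log-density of the plan has $t$-derivative $-r/\lambda$. Both marginals stay equal to $P$, so both conditional means of $r$ vanish. Thus $r$ is orthogonal to all additive functions $u_1(Z)+u_2(Z')$.

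By the envelope theorem, the derivative of the value at $t$ is $\mathbb E_{\pi_t}\partial_tc_t$. Its second derivative at $0$ is therefore $\mathbb E_\pi\ddot c-\mathbb E_\pi[\dot c\,r]/\lambda$. Since $\mathbb E_\pi[\dot c\,r]=\mathbb E_\pi r^2$, we obtain (4).

Next, replace $P$ by $(1+\epsilon w)P$, with $w$ bounded and centered. The $\epsilon$-derivative $\Lambda$ of the log-density of the plan relative to $P\otimes P$ is additive. The marginal constraints show that its conditional means are $w(Z)$ and $w(Z')$. Hence
$$\partial_\epsilon\mathbb E\dot c=\mathbb E_\pi[\dot c\Lambda]=\mathbb E_\pi[(a+b(Y'))\Lambda]=\mathbb E[(a+b(Y))w].$$
By (2), the $\epsilon$-derivative of the gradient of the loss is $\mathbb E[\psi w]$. As $w$ is arbitrary, (3) follows. $\square$

### B. A Weighted Poincaré Inequality

Let $\mathbb E_y$ denote expectation under the law proportional to $e^{(f_0(G)-|G-y|^2)/\lambda}P$. This is the law of $Z$ given $Y'=y$ under $\pi$. Put $\Psi(y)=(|y|^2-g_0(y))/2$. Differentiating $g_t=T_{\nu_t}f_t$ gives, for all $y\in\mathbb R^d$,
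$$b(y)=\mathbb E_y[2\langle v,G-y\rangle-a],\tag{5}$$
$$\nabla\Psi(y)=\mathbb E_yG\in[0,1]^d,\qquad\nabla^2\Psi(y)=\tfrac2\lambda\mathrm{Cov}_y(G).\tag{6}$$

**Definition 3 (Weighted Poincaré constant).** For smooth $u$, let
$$\Gamma u=\sup_{\mathbf n\ne0}\frac{\langle\nabla u,\mathbf n\rangle^2}{\mathbf n^\top(I+\nabla^2\Psi)\mathbf n}=\langle(I+\nabla^2\Psi)^{-1}\nabla u,\nabla u\rangle.$$
For a law $\sigma$ on the cube, $B(\sigma)\in[0,\infty]$ is the least constant such that $\mathrm{Var}_\sigma u\le B(\sigma)\int\Gamma u\,d\sigma$ for all smooth $u$.

**Definition 4 (Spread law).** Let $R_j\sigma$ be the law obtained from $\sigma$ by replacing coordinate $j$ with an independent uniform variable on $[0,1]$. For $\kappa>0$, we call $\sigma$ *$\kappa$-spread* if $\kappa R_j\sigma\le\sigma$ for every $j$.

This condition tolerates the atoms created by masking. Under MCAR, suppose that the density of $X$ lies in $[\rho_-,\rho_+]$ on the cube and that $\mathbb P(M_j=1\mid M_{-j})\ge q_0$. Conditioning on $(X_{-j},M_{-j})$ shows that $\mu$ is spread with $\kappa=q_0\rho_-/\rho_+$. Under any missingness mechanism, $\kappa=\rho_-/(2\rho_+)$ works if the joint density of $(X,M)$ lies in $[\rho_-,\rho_+]$.

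Although $\nabla^2\Psi$ can be of order $1/\lambda$, it is the derivative of a bounded monotone map. This keeps $B(\sigma)$ bounded.

**Proposition 2.**

(a) If $\sigma$ has Poincaré constant $\tau^2$, then $B(\sigma)\le\tau^2(1+d/(2\lambda))$.

(b) If $\sigma$ is also log-concave, then $B(\sigma)\le\tau^2+\tau\sqrt d$.

(c) If $\sigma$ is $\kappa$-spread, then $B(\sigma)\le5d^2\kappa^{-d}$. If, in addition, $\mathrm{Var}_\sigma u\le A\sum_j\mathbb E_\sigma\mathrm{Var}(u\mid y_{-j})$ for all $u$, then $B(\sigma)\le Ad/(2\kappa)$.

For independent coordinates, $A=1$ by the Efron–Stein inequality. Part (b) resembles the Brascamp–Lieb inequality [17], with a Hessian unrelated to $\sigma$. Its proof uses Hörmander's $L^2$ method as in [18].

*Proof.* Part (a) follows from $\nabla^2\Psi\preceq\frac d{2\lambda}I$, which is a consequence of (6).

For (b), we may take $u$ compactly supported. Convolving $\sigma$ with $\mathcal N(0,\epsilon I)$ preserves log-concavity and raises the Poincaré constant by at most $\epsilon$. Since $u$ and $\Gamma u$ are bounded and continuous, we can let $\epsilon\to0$ at the end. It thus suffices to treat $\sigma=e^{-U}dy$ with $U$ smooth and convex on $\mathbb R^d$.

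Let $\mathsf L=\Delta-\langle\nabla U,\nabla\rangle$ and $w\in C_c^\infty$. In $L^2(\sigma)$, Bochner's identity and the Poincaré inequality give
$$\|\nabla^2w\|\le\|\mathsf Lw\|,\qquad\|\nabla w\|\le\tau\|\mathsf Lw\|.$$
Put $T=\nabla\Psi-(\frac12,\dots,\frac12)$, so that $|T|\le\sqrt d/2$. Since $\nabla\langle T,\nabla w\rangle=\nabla^2\Psi\nabla w+\nabla^2w\,T$, integration by parts yields
$$\int\langle\nabla^2\Psi\nabla w,\nabla w\rangle d\sigma=-\int\langle T,\nabla w\rangle\mathsf Lw\,d\sigma-\int\langle\nabla^2w\,T,\nabla w\rangle d\sigma\le\tau\sqrt d\,\|\mathsf Lw\|^2 .$$
By Cauchy–Schwarz,
$$\Big(\int u\,\mathsf Lw\,d\sigma\Big)^2=\Big(\int\langle\nabla u,\nabla w\rangle d\sigma\Big)^2\le(\tau^2+\tau\sqrt d)\|\mathsf Lw\|^2\int\Gamma u\,d\sigma .$$
This proves (b), because the functions $\mathsf Lw$ are dense among centered functions in $L^2(\sigma)$. Indeed, a function $F$ orthogonal to all of them solves $\mathsf LF=0$ and is smooth. It satisfies $\int|\nabla(\vartheta F)|^2d\sigma=\int F^2|\nabla\vartheta|^2d\sigma$ for every cutoff $\vartheta$, so it is constant.

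For (c), consider a unit segment across the cube in direction $j$. By (6), the integral of $1+\partial_j^2\Psi$ along it is at most $2$. Cauchy–Schwarz gives, on this segment,
$$(\operatorname{osc}u)^2\le2\int_0^1\Gamma u\,dy_j.\tag{7}$$
A variance is at most a quarter of the squared oscillation. Therefore
$$\mathbb E_\sigma\mathrm{Var}(u\mid y_{-j})\le\tfrac12\int\Gamma u\,d(R_j\sigma)\le\tfrac1{2\kappa}\int\Gamma u\,d\sigma,$$
which proves the second claim.

For the first claim, replace the coordinates by uniform variables one at a time. Every intermediate law is at most $\kappa^{-d}\sigma$. Put $E=\kappa^{-d}\int\Gamma u\,d\sigma$. By (7), each replacement changes $u$ by at most $\sqrt{2E}$ in $L^2$. By the second claim, the variance under the final uniform law is at most $dE/2$. Hence $\mathrm{Var}_\sigma u\le(d\sqrt2+\sqrt{d/2})^2E\le5d^2E$. $\square$

### C. Energy Bounds

We begin with matched generators. Write $f=f_0^\circ$ and
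$$k(x,y)=e^{(f(x)+f(y)-|x-y|^2)/\lambda},\qquad Ku(x)=\int k(x,y)u(y)\mu(dy).$$
The operator $K$ is Markov, compact and positive semidefinite on $L^2(\mu)$.

Hopf's inequality [19] says that a Markov kernel with cross ratios at most $e^{\Delta}$ contracts oscillations by the factor $\tanh(\Delta/4)$. The cross ratios of $k$ are $e^{2\langle x-x',y-y'\rangle/\lambda}$. Hence the eigenvalues of $K$ on centered functions lie in $[0,\varrho]$, where $\varrho=\tanh(D^2/(2\lambda))$.

**Proposition 3.** For a matched generator, $\varphi=-b$ satisfies
$$\langle e,\psi\rangle=\varphi(G)-\varphi(Y),\tag{8}$$
$$e^\top He=\mathbb E\langle v,\nabla\varphi(G)\rangle,\qquad\varphi=K^2\varphi+\lambda\mathbb E\langle v,\nabla_1k(G,\cdot)\rangle,\tag{9}$$
$$\int\Gamma\varphi\,d\mu\le2\,e^\top He,\qquad\mathrm{Var}_\mu\varphi\le\tfrac\lambda2\sinh(D^2/\lambda)\,e^\top He.\tag{10}$$

The identities (9) are the Hessian formula of [11] in our notation.

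*Proof.* We first derive the identities, and then factor $k$ through a Gaussian midpoint to obtain (10).

Write $r(z,y)$ for $r$ evaluated at $Z=z$ and $Y'=y$. Since $G$ and $Y$ have the same law, $r(Z,G')+r(Z',G)$ has zero conditional means under $\pi^\circ$. It differs from $\dot c^\circ$ by an additive function, so it equals $r^\circ$. Thus $a^\circ=a+b(G)$, and (3) becomes (8), both sides being centered.

The function $F(t,t')=\mathrm{OT}(\nu_t,\nu_{t'})$ is symmetric, and the loss is $F(t,0)-\frac12F(t,t)$ plus a constant. Hence $e^\top He=-\partial_t\partial_{t'}F(0,0)$. The envelope theorem gives $\partial_{t'}F(t,0)=\mathbb E\langle\nabla g_t(G),v\rangle$, which proves the first identity in (9). Differentiating $f_t=T_\mu g_t$ gives $a=-Kb(G)+\langle\nabla f(G),v\rangle$. Substituting this into (5) proves the second.

Next, let $\chi(x,\omega)=(4/(\pi\lambda))^{d/4}e^{(f(x)-2|x-\omega|^2)/\lambda}$. The product $\chi(x,\omega)\chi(y,\omega)$ is $k(x,y)$ times the density of $\mathcal N(\frac{x+y}2,\frac\lambda8I)$ at $\omega$. Define
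$$h(\omega)=\int\chi(y,\omega)\mu(dy),\qquad\gamma(\omega)=\int\chi(y,\omega)K\varphi(y)\mu(dy)+\lambda\mathbb E\langle v,\nabla_1\chi(G,\omega)\rangle .$$
By (9), $\varphi(x)=\int\chi(x,\omega)\gamma(\omega)d\omega$. Integrating the definition of $\gamma$ against $\gamma$ then gives
$$\int\gamma^2d\omega=\langle\varphi,K\varphi\rangle_\mu+\lambda\,e^\top He.\tag{11}$$

Let $\mathsf N_x$ be the law with density $\chi(x,\cdot)h$. It is the mixture of the above Gaussians over $y\sim k(x,\cdot)\mu$, so its covariance is
$$\tfrac\lambda8I+\tfrac14\mathrm{Cov}_x(G)=\tfrac\lambda8\big(I+\nabla^2\Psi(x)\big).$$
The ratio $\bar\gamma=\gamma/h$ has at most linear growth, and $\varphi(x)=\int\bar\gamma\,d\mathsf N_x$. Differentiation gives $\nabla\varphi(x)=\frac4\lambda\mathrm{Cov}_{\mathsf N_x}(\bar\gamma,\omega)$. By Cauchy–Schwarz, $\Gamma\varphi(x)\le\frac2\lambda\mathrm{Var}_{\mathsf N_x}\bar\gamma$. The average of $\mathsf N_x$ over $\mu$ has density $h^2$, so
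$$\int\Gamma\varphi\,d\mu\le\frac2\lambda\Big(\int\gamma^2d\omega-\|\varphi\|_\mu^2\Big)\le2\,e^\top He,$$
where we used (11) and $K\preceq I$.

Finally, adding a constant to $\varphi$ preserves (9), so we may center $\varphi$ before defining $\gamma$. Cauchy–Schwarz in $\omega$ gives
$$\|\varphi\|_\mu^4\le\langle\varphi,K\varphi\rangle_\mu\int\gamma^2d\omega\le\varrho\|\varphi\|_\mu^2\int\gamma^2d\omega.$$
For $D>0$, (11) now yields $\lambda e^\top He\ge(\varrho^{-1}-\varrho)\|\varphi\|_\mu^2$, and $\varrho^{-1}-\varrho=2/\sinh(D^2/\lambda)$. The case $D=0$ is trivial. $\square$

For an arbitrary generator, the Hessian no longer dominates the energy. Its sign, however, still controls the residual $r$.

**Proposition 4.** For every generator, $\int\Gamma b\,d\mu\le16dL_1^2+4\sqrt d\,L_2$.

*Proof.* We bound the self-transport cost, then the residual, and finally the energy.

First, for any output law,
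$$\mathbb E_{\pi^\circ}|G-G'|^2\le\lambda d/2.\tag{12}$$
(Related estimates for regular densities appear in [20].) To see this, put $\rho=e^{f_0^\circ/\lambda}\nu_0$ and
$$J(s)=\iint e^{-s|x-y|^2}\rho(dx)\rho(dy)=(4\pi s)^{-d/2}\int e^{-|\omega|^2/(4s)}|\hat\rho(\omega)|^2d\omega.$$
The Fourier form shows that $s^{d/2}J(s)$ is nondecreasing, so $-J'/J\le d/(2s)$. At $s=1/\lambda$, this is (12).

Second, orthogonality and (12) give
$$\mathbb E_{\pi^\circ}(r^\circ)^2\le\mathbb E_{\pi^\circ}(\dot c^\circ)^2\le16L_1^2\,\mathbb E_{\pi^\circ}|G-G'|^2\le8\lambda dL_1^2.$$
By symmetry of $\pi^\circ$,
$$\begin{aligned}\mathbb E_\pi\ddot c-\tfrac12\mathbb E_{\pi^\circ}\ddot c^\circ&=2\mathbb E|v|^2-\mathbb E_{\pi^\circ}|v-v'|^2+2\mathbb E\big\langle\ddot G,\mathbb E_{\pi^\circ}[G'|Z]-\mathbb E_\pi[Y'|Z]\big\rangle\\&\le2L_1^2+2\sqrt d\,L_2.\end{aligned}$$
Since $e^\top He\ge0$, equation (4) forces
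$$\mathbb E_\pi r^2\le\lambda(6dL_1^2+2\sqrt d\,L_2).\tag{13}$$

Third, differentiating (5) gives $\nabla b(y)=-2\mathbb E_yv+\frac2\lambda\mathrm{Cov}_y(r,G)$. By (6),
$$|\langle\nabla b,\mathbf n\rangle|\le2L_1|\mathbf n|+\big(\tfrac2\lambda\mathbb E_yr^2\big)^{1/2}\big(\mathbf n^\top\nabla^2\Psi\,\mathbf n\big)^{1/2}.$$
Thus $\Gamma b(y)\le4L_1^2+\frac2\lambda\mathbb E_yr^2$. Integrating over $\mu$ and using (13) completes the proof. $\square$

## V. Sample Size Estimation

We can now state the main theorem. The sandwich form of the covariance is classical [21], and the scaling $1/n_0-1/n$ comes from [2]. The new content lies in the bounds.

**Theorem 1.** Fix $\lambda>0$. As $n_0\to\infty$ and $n-n_0\to\infty$,
$$\Big(\frac1{n_0}-\frac1n\Big)^{-1/2}(\hat\theta_n-\hat\theta_{n_0})\Rightarrow\mathcal N(0,V),\qquad V=H^{-1}\Sigma H^{-1}.$$
The covariance satisfies the following bounds.

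(a) Suppose that the generator is matched given $W$, and that almost every $\sigma_W$ is log-concave with Poincaré constant at most $\tau^2$. Then
$$V\preceq8\Big(\tau^2+\min\Big\{\tau\sqrt d,\frac{\tau^2d}{2\lambda}\Big\}\Big)H^{-1}.$$

(b) Suppose that the generator is matched, the data are MCAR, and $X$ is log-concave with $\mathbb P(X_j=0)=0$ for all $j$. Then $V\preceq4d\,H^{-1}$.

(c) Suppose that $\mu$ is $\kappa$-spread. Then, for every generator,
$$V\preceq128(1+B)(dL_1^2+\sqrt d\,L_2)H^{-2},$$
where $B=5d^2\kappa^{-d}$. Under the additional condition of Proposition 2(c), one may take $B=Ad/(2\kappa)$.

(d) For every matched generator, $V\preceq2\lambda\sinh(D^2/\lambda)H^{-1}$.

*Proof.* We establish the rate of convergence, linearize the difference of the two estimators, and then bound $\Sigma$.

Averages of bounded i.i.d. Hilbert-valued variables converge at rate $O_P(n^{-1/2})$. By Lemma 1, $\mathcal L_n(\theta)\to\mathcal L(\theta;P)$ in probability for each $\theta$. The record costs are uniformly Lipschitz in $\theta$, and hence so are the losses. The convergence is therefore uniform, and $\hat\theta_n\to\theta_*$ in probability.

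By (2), $\nabla\mathcal L_n(\theta_*)=O_P(n^{-1/2})$, and $\nabla^2\mathcal L_n\to H$ uniformly on shrinking neighborhoods of $\theta_*$. Thus $\hat\theta_n-\theta_*=O_P(n^{-1/2})$.

Let $m=n-n_0$ and $\delta^2=1/n_0-1/n$. If $\tilde P$ is the empirical law of the $m$ new records, then
$$P_n-P_{n_0}=\tfrac mn\big[(\tilde P-P)-(P_{n_0}-P)\big].$$
Put $\Xi=\xi_{\hat\theta_{n_0}}-\xi_{\theta_*}$. Independence gives $\|(\tilde P-P)\Xi\|=O_P((mn_0)^{-1/2})$. A second-order Taylor expansion in $\theta$ gives $\|(P_{n_0}-P)\Xi\|=O_P(1/n_0)$. Since $\sqrt m/n\le\delta$ and $m/(nn_0)=\delta^2$, it follows that $(P_n-P_{n_0})\Xi=o_P(\delta)$.

The measure $P_n-P_{n_0}$ gives weight $-\delta^2$ to each old record and $1/n$ to each new one. These weights sum to $0$ and their squares sum to $\delta^2$, so $(P_n-P_{n_0})\xi_{\theta_*}=O_P(\delta)$. With probability tending to one, both estimators are stationary points. Then (2) gives
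$$\nabla\mathcal L_n(\hat\theta_{n_0})=\Phi(P_n\xi_{\hat\theta_{n_0}})-\Phi(P_{n_0}\xi_{\hat\theta_{n_0}})=(P_n-P_{n_0})\psi+o_P(\delta),$$
and consequently
$$\hat\theta_n-\hat\theta_{n_0}=-H^{-1}(P_n-P_{n_0})\psi+o_P(\delta).$$
Every weight has absolute value at most $\delta\max\{\delta,m^{-1/2}\}=o(\delta)$. Lindeberg's theorem now yields the limit law.

For (a), let $\bar B$ be the smaller of the bounds in Proposition 2(a) and (b). By (8), (10) and $\mu=\mathbb E\sigma_W$,
$$e^\top\Sigma e=\mathbb E(\varphi(G)-\varphi(Y))^2\le4\,\mathbb E\,\mathrm{Var}_{\sigma_W}\varphi\le4\bar B\int\Gamma\varphi\,d\mu\le8\bar B\,e^\top He.$$
Only variances within a label appear, so no spectral gap between labels is needed.

For (b), the event $\{M_j=0\}$ is contained in $\{G_j=0\}$, and both have probability $\mathbb P(Y_j=0)$. Almost surely, $M$ is therefore the pattern of nonzero entries of both $G$ and $Y$. So the generator is matched given $M$, and each $\sigma_M$ is a linear image of a log-concave law.

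The weighted Payne–Weinberger inequality [22] states that a log-concave law on a convex set of diameter $\sqrt d$ has $\tau\le\sqrt d/\pi$. Part (a) then gives the factor $8(\pi^{-2}+\pi^{-1})d<4d$.

For (c), write $\mathrm{sd}$ for standard deviation. Proposition 1 gives $a=\mathbb E_\pi[\dot c-b(Y')\mid Z]$, so $\mathrm{sd}(a)\le2L_1\sqrt d+\mathrm{sd}_\mu(b)$. It also gives $(I+K^\circ)a^\circ=\mathbb E_{\pi^\circ}[\dot c^\circ\mid Z]$, where $K^\circ$ is the conditional expectation operator of $\pi^\circ$. Its kernel is a rescaled Gaussian kernel, so $K^\circ\succeq0$ and $\|a^\circ\|_{L^2(P)}\le4L_1\sqrt d$. By (3) and Propositions 2 and 4,
$$e^\top\Sigma e\le\big(6L_1\sqrt d+2\,\mathrm{sd}_\mu(b)\big)^2\le72dL_1^2+8B(16dL_1^2+4\sqrt d\,L_2).$$

For (d), combine $e^\top\Sigma e\le4\mathrm{Var}_\mu\varphi$ with (10). In each case, multiplying the resulting bound on $\Sigma$ by $H^{-1}$ on both sides gives the claim. $\square$

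The derivation in [1] treats the data as having diameter $1$. Under that normalization, part (d) gives a factor of at most $2e^{1/\lambda}$ in every dimension.

The theorem yields a sample size in closed form. Following [1], let $\mathcal D(\theta,\theta')^2=\mathbb E|G_\theta-G_{\theta'}|^2$. Assume that $C_G=\mathbb E[\nabla_\theta G^\top\nabla_\theta G]$ is nonzero, and let $\bar V$ be any applicable bound from Theorem 1. For $\alpha\in(0,1)$, let $c_\alpha$ be the $(1-\alpha)$-quantile of $\omega^\top C_G\,\omega$ with $\omega\sim\mathcal N(0,\bar V)$.

**Proposition 5.** For a dataset of size $N$ and a tolerance $\varepsilon=\varepsilon_N$, put $n_\star=\lceil(1/N+\varepsilon^2/c_\alpha)^{-1}\rceil$. If $n_\star\to\infty$ and $N-n_\star\to\infty$, then
$$\liminf\mathbb P\big(\mathcal D(\hat\theta_{n_\star},\hat\theta_N)\le\varepsilon\big)\ge1-\alpha.$$

*Proof.* By Theorem 1 and Taylor's formula, $\mathcal D^2/(1/n_\star-1/N)$ converges in law to a weighted sum of independent chi-square variables. The weights are the eigenvalues of $C_G^{1/2}VC_G^{1/2}$, and they do not decrease when $V$ is replaced by $\bar V$. The limit has no atom at $c_\alpha>0$, and $c_\alpha(1/n_\star-1/N)\le\varepsilon^2$. $\square$

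## VI. Tightness Evaluation

We test the bounds on explicit models with one parameter and no missing entries. In such a model, the smallest factor with $V\le\zeta H^{-1}$ is $\zeta=\Sigma/H$.

### A. Matched Generators

**Theorem 2.** Fix any $d\ge1$ and $\lambda>0$.

(a) For $0<\tau\le\sqrt d/2$, some model covered by Theorem 1(a) has $\zeta\ge c(\tau^2+\min\{\tau\sqrt d,\tau^2d/\lambda\})$, where $c>0$ is an absolute constant.

(b) Some model covered by Theorem 1(b) has $\zeta=d/3$.

(c) The supremum of $\zeta$ over matched models is $2\lambda\sinh(d/\lambda)$.

*Proof.* We first treat a location model, then build generators with a prescribed influence function, and finally make two choices of that function. All models live on the line through the main diagonal of the cube. We identify the diagonal isometrically with $[-\ell,\ell]$, where $\ell=\sqrt d/2$. The letters $c,C$ denote absolute constants.

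*Location model.* Let $G_\theta=\tilde Y+\theta$, where $\tilde Y$ is an independent copy of $Y$. Then $\mathcal L_n(\theta)=\mathcal L_n(0)+2\theta P_n(\tilde Y-Y)+\theta^2$, so $\zeta=4\mathrm{Var}\,Y$. The uniform law gives (b).

Let $\sigma_\tau$ be $\mathcal N(0,\tau^2)$ conditioned on $[-\ell,\ell]$. It is log-concave and has Poincaré constant at most $\tau^2$ [17]. Since $\tau\le\ell$, its density is at most $C/\tau$, and $\sigma_\tau(|x|\ge\tau/2)\ge c$. Taking $Y\sim\sigma_\tau$ gives $\zeta\ge c\tau^2$.

*Prescribed influence.* For $0<q<1$, let
$$\mu=\tfrac{1-q}2(\delta_{-\ell}+\delta_\ell)+q\sigma_\tau,$$
and let $(G,Y)$ be any coupling of $\mu$ with itself. Take a bounded $w$ such that $Kw$ is nonconstant. The signed measure $\varsigma=\lambda^{-1}(w-K^2w)\mu$ has total mass zero. Writing $\sigma_\tau(x)$ for the density, define the bounded function
$$v(\pm\ell)=0,\qquad v(x)=-\frac{\varsigma([-\ell,x])}{q\,\sigma_\tau(x)}\quad(|x|<\ell),$$
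and put $G_\theta=G+\theta v(G)$.

Fubini's theorem gives $\int vu'\,d\mu=\int u\,d\varsigma$ for smooth $u$. The proofs of (8) and (9) use only smoothness and equality of the two laws, so they apply at $\theta=0$. They show that $\varphi-Kw$ is fixed by $K^2$, and hence constant. Therefore
$$\Sigma=\mathbb E(Kw(G)-Kw(Y))^2,\qquad\lambda H=\langle w,(K-K^3)w\rangle_\mu>0.\tag{14}$$
The loss is stationary at $0$ by symmetry of $F$. Thus Assumption 1 holds on a small interval $\Theta$ around $0$.

*Part (c).* Take $G=-Y$ and $w=\operatorname{sign}$, and let $q\to0$. By Lemma 1, $k$ converges uniformly on the segment to the kernel of the two-point law. For that law, $Kw=\varrho w$ with $\varrho=\tanh(d/(2\lambda))$. Hence (14) gives
$$\zeta\to\frac{4\lambda\varrho^2}{\varrho-\varrho^3}=2\lambda\sinh(d/\lambda).$$
Theorem 1(d) supplies the reverse inequality.

*Part (a).* Put $\beta=\ell^2/\lambda$ and $u=\ell\tau/\lambda\le\beta$. If $\beta$ is below an absolute constant, the location model suffices. It remains to obtain $\zeta\ge c\lambda\min\{u,u^2\}$ for large $\beta$.

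Take $q=e^{-3\beta}$. Let $W$ label the three components of $\mu$, and let $G,Y$ be independent draws from component $W$. Set $w(\pm\ell)=\pm1$ and $w(x)=\tanh(2\ell x/\lambda)$ for $|x|<\ell$.

The potential $f$ is even. Put $m_0=\frac{1-q}2e^{f(\ell)/\lambda}$. The self-transport plan gives mass $m_0^2\le1$ to the point $(\ell,\ell)$ and mass $m_0^2e^{-4\beta}$ to the point $(\ell,-\ell)$. It moves mass at most $q$ from $\ell$ to the open interval. The marginal constraint thus forces $m_0\ge\frac12$ for large $\beta$.

Every $x$ in the segment is within $\ell$ of an atom, so $K1=1$ implies $e^{f(x)/\lambda}\le2e^\beta$. Hence $k\le4e^{2\beta}$, and $k(x,\cdot)\mu$ gives the open interval mass at most $4e^{-\beta}$. Its masses $p_\pm(x)$ at $\pm\ell$ satisfy
$$p_++p_-\ge\tfrac12,\qquad p_+/p_-=e^{4\ell x/\lambda}.$$
For $|x|<\ell$, it follows that $p_+(1-w)^2+p_-(1+w)^2\le\operatorname{sech}^2(2\ell x/\lambda)$. Since $K-K^3\preceq2(I-K)$,
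$$\begin{aligned}\lambda H&\le\iint(w(x)-w(y))^2k\,d\mu\,d\mu\\&\le8e^{-4\beta}+16qe^{-\beta}+2q\int\operatorname{sech}^2(2\ell x/\lambda)\,d\sigma_\tau\le Cq\min\{1,1/u\}.\end{aligned}$$

On the other hand, $Kw$ is odd, and its derivative is $2/\lambda$ times the covariance of $w(y)$ and $y$ under $k(x,\cdot)\mu$. Because $w$ is nondecreasing, the two atoms alone give $(Kw)'\ge8\ell p_+p_-/\lambda$. This is at least $c\ell/\lambda$ for $|x|\le\lambda/\ell$. Therefore $|Kw(x)|\ge c\min\{1,\ell|x|/\lambda\}$, and
$$\Sigma=2q\,\mathrm{Var}_{\sigma_\tau}(Kw)\ge cq\min\{1,u^2\}.$$
Dividing by $H$ gives $\zeta\ge c\lambda\min\{u,u^2\}$, as required. $\square$

### B. Misspecified Generators

The power of $H$ in Theorem 1(c) cannot be improved.

**Example 1.** Let $X$ be uniform on $[0,1]^2$, and let $G_\theta=(\frac12+\theta,\frac14+s\theta^2)$ with $0\le s<2$. Up to a constant, the loss is $(1-s/2)\theta^2+s^2\theta^4$. For every $\lambda$, we have $H=2-s$, $\psi=1-2X_1$ and $V=\frac13H^{-2}$. As $s\uparrow2$, the ratio $\Sigma/H$ diverges, although $\kappa=L_1=1$ and $L_2\le4$. So no bound $\zeta H^{-1}$ holds uniformly over misspecified generators, even for uniform data.

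## VII. Conclusion

We have replaced the factor $e^{6/\lambda}(1+\lambda^{-\lfloor d/2\rfloor})^2$ by factors that do not depend on the regularization. They cover matched generators on conditionally log-concave data and arbitrary generators on spread data. The matched bounds are optimal up to absolute constants. The exact worst-case factor $2\lambda\sinh(d/\lambda)$ shows that some additional condition is unavoidable.

As in [1], the limit is taken at fixed $\lambda$, and $H$ itself may depend on $\lambda$. We have not quantified how large $n_0$ must be, and we do not claim that the dependence on $d$ in Theorem 1(c) is optimal.
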